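# A Sharp Mesh Threshold for Spurious Local Minima in the Discretized Bose–Einstein Condensate Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quartic problem on the sphere obtained by finite differences from the real, non-rotating Bose–Einstein condensate energy in an isotropic harmonic trap. The interaction coefficient $\beta$ is large, and the computational box has half-width at least $3\sqrt{\mu_\beta}$, where $\mu_\beta$ is the Thomas–Fermi chemical potential. Put $h_\beta=\pi^2/(2\sqrt{\mu_\beta}\log\mu_\beta)$ and fix $0<\vartheta<1$. In dimensions one and two, if the mesh size satisfies $h\le(1-\vartheta)h_\beta$, then every second-order critical point is a global minimizer. A power iteration with a large shift then reaches the ground state from almost every starting point. In dimension one this threshold is sharp: for $(1+\vartheta)h_\beta\le h\le\delta_*/\sqrt{\mu_\beta}$, with an absolute constant $\delta_*>0$, there are at least $\exp(\mu_\beta^{\vartheta/6})$ local minimizers that are not global.

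## 1 Introduction

This paper concerns the local minimizers of

$$
\min_{z\in\mathbb R^n}\ f(z)=\frac\theta2\sum_{i=1}^n z_i^4+z^\top Bz\qquad\text{s.t. }\|z\|=1,\tag{1}
$$

when the data come from a non-rotating Bose–Einstein condensate (BEC) [2]. Let $d\in\{1,2\}$, and let $G$ be the part of a translate of $h\mathbb Z^d$ lying in $(-L,L)^d$. For real grid functions that vanish outside $G$, the discrete ground state problem is

$$
\min\ h^d\sum\Big(\tfrac12|\nabla_h\phi|^2+\tfrac12|x|^2\phi^2+\tfrac\beta2\phi^4\Big)\qquad\text{s.t. }h^d\sum\phi^2=1,\tag{2}
$$

where $\nabla_h$ is the forward difference gradient. This is (1) with $z=h^{d/2}\phi$ and $\theta=\beta/h^d$.

Our motivation is the work of Chen, Chen, Wang and Fan [7]. They treat (2) in one and two dimensions by tensor based local methods, and their experiments reach the ground state from normally distributed random vectors. Their convergence theory yields only stationary points. We ask when a local method with such a start can be trusted to solve (2).

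For general $B$, problem (1) is NP-hard [13]. Zhang, Milzarek, Wen and Yin [18] described its landscape when one of the two terms of $f$ dominates the other. Convergence results for BEC problems are mainly of two kinds. From nonnegative starting points, several methods converge to the ground state [12, 15]. From arbitrary starting points, one obtains convergence to some critical point [19].

We show that the answer depends on the mesh. Define $\mu_\beta$ by $\int(\mu_\beta-|x|^2/2)_+dx=\beta$. Thus $\mu_\beta=\frac12(3\beta/2)^{2/3}$ for $d=1$ and $\mu_\beta=\sqrt{\beta/\pi}$ for $d=2$. Set

$$
h_\beta=\frac{\pi^2}{2\sqrt{\mu_\beta}\,\log\mu_\beta}.
$$

Fix $0<\vartheta<1$, let $\beta$ be large, and let $L\ge3\sqrt{\mu_\beta}$.

- For $d=1,2$ and $h\le(1-\vartheta)h_\beta$, every KKT point other than the two global minimizers has a direction of negative curvature (Theorem 1).
- For $d=1$ and $(1+\vartheta)h_\beta\le h\le\delta_*/\sqrt{\mu_\beta}$, there are at least $\exp(\mu_\beta^{\vartheta/6})$ spurious local minimizers (Theorem 2).

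In particular, resolving the healing length $\mu_\beta^{-1/2}$ by a large fixed number of grid points does not remove spurious minimizers in one dimension.

The threshold comes from a competition. The trap pushes a sign change away from the center, with curvature of relative size $\mu_\beta^{-2}$. The lattice holds it in place with a Peierls–Nabarro barrier [5] of size roughly $\exp(-\pi^2/(h\sqrt{\mu_\beta}))$.

Our proofs draw on several earlier ideas. Testing the second variation with derivatives of the solution goes back to Casten and Holland [6] and Matano [16]. The frequency norms of Section 3.2 are weighted versions of Sjöstrand's [17]. Exponentially small lattice effects are studied in dynamics as splitting of separatrices; see [8] for upper bounds and [9] for the standard map. Our lower bound uses band-limited interpolation, and it ends with a positivity argument for a convolution equation of the kind used by Gelfreich and Sauzin [10] for the Hénon map.

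Section 2 collects notation and elementary facts. Sections 3 and 4 prove the two theorems. Section 5 applies them to an iteration from [7], and Section 6 gives conclusions.

## 2 Preliminary

A KKT point of (2) satisfies $-\frac12\Delta_h\phi+\frac12|x|^2\phi+\beta\phi^3=\mu\phi$ on $G$, with $\mu>0$. We rescale by

$$
s=\sqrt\mu\,x,\quad u=\sqrt{\beta/\mu}\,\phi,\quad\delta=h\sqrt\mu,\quad\varepsilon=\frac1{\sqrt2\,\mu},\quad r=\varepsilon|s|,\quad m=1-r^2.\tag{3}
$$

Write $\langle y\rangle=\delta^d\sum y(s)$ and $\|y\|^2=\langle y^2\rangle$. Then $\|u\|^2=\beta\mu^{d/2-1}$ and

$$
\Delta_\delta u=2u(u^2-m)\quad\text{on }G.\tag{4}
$$

On the sphere, the objective is an increasing affine function of

$$
\mathcal A(u)=\langle|\nabla_\delta u|^2-2mu^2+u^4\rangle .
$$

We call a solution *stable* if it satisfies the second-order necessary condition

$$
Q(v):=\langle|\nabla_\delta v|^2+(6u^2-2m)v^2\rangle\ge0\quad\text{for all }v\text{ on }G\text{ with }\langle uv\rangle=0.
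$$

Applying this to $v-tu$ gives, for every $v$ on $G$,

$$
Q(v)\ge8t\langle u^3v\rangle-4t^2\langle u^4\rangle,\qquad t=\langle uv\rangle/\|u\|^2.\tag{5}
$$

The symbols $\lesssim$, $c$ and $C$ involve constants independent of $\varepsilon$, $\delta$ and $L$. We write $O(\varepsilon^\infty)$ for a quantity that is $O(\varepsilon^N)$ for every $N$.

**Lemma 1.** *Let $\varepsilon$ and $\delta$ be small.*

*(i) Let $\psi,y\ge0$, with $\psi$ finitely supported. Suppose that $y>0$, $\Delta_\delta y\le2y(y^2-m)$ and $\Delta_\delta\psi\ge2\psi(\psi^2-m)$ wherever $\psi>0$. Then $\psi\le y$.*

*(ii) A solution of (4) satisfies $|u|\le1$ and $u^2\lesssim|m|+\varepsilon^{2/3}$. Moreover, $|u|\lesssim e^{-c|s|}$ for $r\ge3/2$.*

*(iii) Suppose that $y\ge0$ is a positive solution of (4) in an open cube of half-side $\rho$, centered at a lattice point, on which $m\ge m_0$. Then $y^2\ge m_0-d\pi^2/(8\rho^2)$ at the center.*

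*Proof.* (i) Suppose that $t=\min_{\psi>0}y/\psi<1$. At a minimizing site,
$$\Delta_\delta y\ge t\Delta_\delta\psi\ge2y(\psi^2-m)>2y(y^2-m),$$
a contradiction.

(ii) We have $\Delta_\delta|u|\ge2|u|(u^2-m)$ on the whole lattice. Apply (i) with $y=1$, and then with $y=C\omega^{1/2}$, where $\omega=(m^2+\varepsilon^{4/3})^{1/2}$. The second choice is admissible for large $C$, because $|\Delta_\delta\omega^{1/2}|\lesssim\omega^{3/2}$. If $\varepsilon|s_0|\ge3/2$, then $\Delta_\delta|u|\ge c|u|$ on the cube of half-side $|s_0|/8$ around $s_0$. Comparison with a sum of hyperbolic cosines gives the decay.

(iii) Apply (i) to a multiple of $\prod_i\cos(\pi s_i/2\rho)$, translated to the cube and extended by zero. ∎

We also use Picone's inequality

$$
(y-y')^2\ge(\eta-\eta')(y^2/\eta-y'^2/\eta')\qquad(\eta\eta'>0).\tag{6}
$$

If $\eta$ is a positive solution of (4), summing (6) over the bonds gives $\mathcal A(y)\ge\mathcal A(\eta)+\|y^2-\eta^2\|^2$. Hence a positive KKT point is a global minimizer. A nonnegative KKT point is positive by (4), and $\mathcal A(|y|)\le\mathcal A(y)$, strictly if $y$ changes sign across a bond. It follows that (2) has exactly two global minimizers, $\pm\phi^*$ with $\phi^*>0$.

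Finally, we recall two known facts.

**(F1)** [4] One has $|\nabla_\delta y(s)|\lesssim\rho^{-1}\sup|y|+\rho\sup|\Delta_\delta y|$, with suprema over the cube of half-side $\rho\ge C\delta$ around $s$.

**(F2)** Let $d\le2$, and let $W$ be a bounded solution of $\Delta W=2W(W^2-m_0)$ in $\mathbb R^d$ whose second variation is nonnegative on $C_c^\infty$. If $m_0\le0$, then $W=0$. If $m_0>0$, then either $W=\pm\sqrt{m_0}$, or $W$ is a *kink* $\sqrt{m_0}\tanh(\sqrt{m_0}(e\cdot s-t))$ with $|e|=1$. This is elementary for $d=1$. In the plane, such solutions are one-dimensional by [3, 11].

## 3 The problem on a fine mesh

In Sections 3.1–3.3, $u$ runs through a sequence of stable solutions with $\varepsilon\to0$, $\delta\to0$ and $\|u\|^2\gtrsim\varepsilon^{-d}$.

### 3.1 Local limits

**Lemma 2.** *Suppose that $m(s_0)\to m_0\in\mathbb R$ and that the distance from $s_0$ to the boundary of the box tends to infinity. Then a subsequence of $u(s_0+\cdot)$ converges locally uniformly to one of the functions in (F2).*

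*Proof.* By Lemma 1 and (F1), a subsequence converges to a bounded solution $W$. For a fixed test function $v$, we have $t=O(\varepsilon^d)$ in (5). The right side of (5) therefore tends to zero, and (F2) applies. ∎

From now on we make the following assumption.

**(A)** $G$ contains all lattice points with $r\le2$, and $\limsup\delta\log(1/\varepsilon)<\pi^2/2$.

We can then fix $b<\pi/2$ and $\gamma>0$ such that

$$
\Lambda:=b^{-1}(1+\gamma)\log(1/\varepsilon)\le(1-\gamma)\pi/\delta .
$$

Let $\chi(\varepsilon s)$ be a smooth cutoff, equal to $1$ for $r\le7/4$ and supported in $r<2$. In Sections 3.2 and 3.3 we replace $u$ by $\chi u$. By Lemma 1 and (F1), equation (4) then holds on the whole lattice up to $O(\varepsilon^\infty)$ in $\ell^2$. Put

$$
Z=\|\Delta_\delta u\|^2+\varepsilon^{2-d}\lesssim\varepsilon^{-d}.
$$

### 3.2 From sums to integrals

Let $\hat y(k)=\langle ye^{-ik\cdot s}\rangle$. The symbol of $-\Delta_\delta$ is $\sigma(k)=4\delta^{-2}\sum_i\sin^2(\delta k_i/2)$.

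Choose $\tau\in[\frac12,1]$ such that $2\pi/(\delta\tau)$ is an odd integer. Choose an even $\psi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to $1$. For $n\in\tau\mathbb Z^d$ with $|n|:=\max_i|n_i|<\pi/\delta$, let $y_n$ be the function on $\mathbb R^d$ with Fourier transform $\psi((k-n)/\tau)\hat y(k)$. Then $y=\sum_ny_n$ on the lattice. For $p=2,\infty$, Young's inequality gives

$$
\|y_n\|_{\ell^p}\lesssim\|y_n\|_{L^p}\lesssim\|y\|_{\ell^p},\qquad
\|y_n\|_{L^p}\lesssim|n|^{-2}\|(\Delta_\delta y)_n\|_{L^p}\quad(|n|\ge2).\tag{7}
$$

Define

$$
U=\sum_{|n|\le\Lambda}u_n,\qquad\omega(n)=\min(|n|,\Lambda).
$$

The weight $\omega$ is subadditive modulo $(2\pi/\delta)\mathbb Z^d$. The function $U$ is real and Schwartz. On $r\ge7/4$ it is $O(\varepsilon^\infty)$, also after differentiation and multiplication by polynomials.

Consequently, a fixed polynomial $a(\varepsilon s)$ multiplying $u$ or $U$ may be replaced, at cost $O(\varepsilon^\infty)$, by a bounded function with spectrum in the unit cube. To do so, cut it off first in space and then in frequency. We use this replacement in the next two proofs.

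**Lemma 3.** *One has*

$$
S:=\sum_ne^{b\omega(n)}\|u_n\|_{L^\infty}\lesssim1,\qquad S':=\sum_{|n|\ge2}e^{b\omega(n)}\|u_n\|_{L^2}\lesssim Z^{1/2}.
$$

*Proof.* Fix $b<b_1<\pi/2$. Since $m_0\le1$, the functions in (F2) are analytic and uniformly bounded in the strip $|\operatorname{Im}s_i|\le b_1$, in each variable separately. By Lemma 2 and a shift of contour, for each fixed $K$ we eventually have $\|u_n\|_{L^\infty}\le Ce^{-b_1|n|}$ for $|n|\le K$. Here $C$ does not depend on $K$. These terms therefore contribute at most a constant $C_0$, independent of $K$, to $S$.

Let $S(t)$ be the sum $S$ with $b$ replaced by $t\in[0,b]$. For $|n|>K$, insert (4) into (7) and expand $u^3$ into blocks. A product $u_{n_1}u_{n_2}u_{n_3}$ contributes to block $n$ only if $\omega(n)\le\sum_i\omega(n_i)+4$. Hence

$$
S(t)\le C_0+CK^{-2}\big(S(t)^3+S(t)\big)+O(\varepsilon^\infty).
$$

The error terms were summed by the Cauchy–Schwarz inequality, using $\sum|n|^{-4}<\infty$.

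By (F1), $u^3-mu$ is uniformly Lipschitz, so its blocks are $O(|n|^{-1})$. Thus (7) gives $S(0)\le C_0$, after enlarging $C_0$. For large $K$, continuity in $t$ now gives $S(b)\le C_0+1$.

For $S'$, note that every contributing product has a factor with $|n_i|\ge2$. Estimating that factor in $L^2$ gives
$$S'\le C_K\|\Delta_\delta u\|+CK^{-2}(S^2+1)S'+O(\varepsilon^\infty),$$
and the middle term can be absorbed. ∎

**Lemma 4.** *Consider $\langle a(\varepsilon s)F_1\cdots F_l\rangle$, where $a$ is a fixed polynomial and $2\le l\le4$. Suppose that each $F_i$ is $u$ or some $\partial^\alpha U$. We also allow $l=2$, $F_1=\Delta_\delta u$, $F_2=\partial^\alpha U$. Replacing $u$ by $U$, and the sum by the integral, changes this quantity by $O(\varepsilon^{2+\gamma}Z)$.*

*Proof.* Expand all factors into blocks $n_1,\dots,n_l$.

If all $|n_i|\le\Lambda$, Poisson's formula shows that the sum equals the integral unless $\sum_i|n_i|\ge2\pi/\delta-5\ge2\Lambda$.

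If some $|n_i|>\Lambda$, the term occurs only in the sum. It vanishes unless $\sum_in_i$ is within distance $5$ of $(2\pi/\delta)\mathbb Z^d$. In that case the other indices have total weight at least $\Lambda-5$.

Every remaining term thus has $\sum_i\omega(n_i)\ge2\Lambda-5$, and so two of its indices satisfy $|n_i|\ge2$. Estimate these two factors in $L^2$ and the others in $L^\infty$. Derivatives cost powers of $\Lambda$. By Lemma 3, the total is $\lesssim\Lambda^Ce^{-2b\Lambda}Z\lesssim\varepsilon^{2+\gamma}Z$. ∎

Put $\mathcal R=-\Delta_\delta U-2mU+2U^3$, now a function on $\mathbb R^d$. Lemma 4 and (4) give

$$
\int\mathcal R\;a(\varepsilon s)\,\partial^\alpha U=O(\varepsilon^{2+\gamma}Z).\tag{8}
$$

It remains to compare $\Delta_\delta$ with $\Delta$. The operator $\mathcal L=\Delta-\Delta_\delta$ has symbol $\ell=\sigma-|k|^2$, and $|\partial^\alpha\ell|\lesssim\delta^2|k|^{4-|\alpha|}$ for $|\alpha|\le4$. If a Fourier multiplier $\mathcal M$ has symbol $O(\delta^2(|k|+\varepsilon)^4)$, then

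$$
\Big|\int a(\varepsilon s)\,U\,\mathcal MU\Big|\lesssim\delta^2\|(\varepsilon^2-\Delta)(aU)\|_{L^2}\|(\varepsilon^2-\Delta)U\|_{L^2}\lesssim\delta^2Z.\tag{9}
$$

### 3.3 The second variation

Define the operators

$$
A_j=m\partial_j+\varepsilon^2s_j,\qquad Y=-2\varepsilon^2(m\,s\cdot\nabla+r^2),\qquad T=Y-\sum_{j=1}^dA_j^*A_j .
$$

The functions $A_jU$ are our test directions. The operator $T$ is chosen so that the potential and the nonlinearity cancel.

**Lemma 5.** *For every real Schwartz function $U$,*

$$
\sum_j\int m(A_jU)^2+\int mU\,TU=0,\qquad3\sum_j\int U^2(A_jU)^2+\int U^3\,TU=0,
$$

$$
\sum_j\int|\nabla A_jU|^2-\int\Delta U\,TU=\int\Big(d(d+5)\varepsilon^4U^2-(4-d)\varepsilon^2m|\nabla U|^2\Big).
$$

*Proof.* By scaling, take $\varepsilon=1$. Write $D=s\cdot\nabla$. Then

$$
T=\operatorname{div}(m^2\nabla)-2mD+dm-5r^2,\qquad\sum_j(A_jU)^2=m^2|\nabla U|^2+2mU\,DU+r^2U^2 .
$$

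After one integration by parts, the first two expressions become $\int\operatorname{div}(m^2U^2s)$ and $\int\operatorname{div}(mU^4s)$. Both vanish.

The third expression equals $\sum_j\int A_jU\,[-\Delta,A_j]U-\int\Delta U\,YU$, and $[-\Delta,A_j]=(4D+2d-2)\partial_j$. Integration by parts turns its two summands into

$$
\int(4r^2-2m)|\nabla U|^2-4(DU)^2+d(d+3)U^2
$$

and

$$
\int\big((d-2)m-4r^2\big)|\nabla U|^2+4(DU)^2+2dU^2 .
$$

Adding them completes the proof. ∎

**Proposition 1.** *Under (A), $u^2-m_+\to0$ uniformly, and*

$$
\big\langle(4m-2)u^2-(2-\tfrac d2)u^4\big\rangle=o(\varepsilon^{2-d}).\tag{10}
$$

*Proof.* Let $v_j$ be the restriction of $\chi A_jU$ to the lattice. The cutoff costs only $O(\varepsilon^\infty)$. Note that
$$\int UA_jU=2\varepsilon^2\int s_jU^2=-\int\mathcal R\,\partial_jU .$$
Lemma 4 and (8) therefore give $\langle uv_j\rangle=O(\varepsilon^{2+\gamma}Z)$. The $v_j$ are uniformly bounded by Lemma 3. So (5) yields

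$$
Q(v_j)\ge-C\varepsilon^{2+\gamma}Z.\tag{11}
$$

We next compute $\sum_jQ(v_j)$. The kinetic sums equal the corresponding integrals, because $A_jU$ has spectrum inside $(-\pi/\delta,\pi/\delta)^d$. Lemma 4 converts the other sums. Adding $\int\mathcal R\,TU$, which is small by (8), and using Lemma 5, we find

$$
\sum_jQ(v_j)=-(4-d)\varepsilon^2\int m|\nabla U|^2+\int U\,\mathcal KU+O(\varepsilon^{4-d}+\varepsilon^{2+\gamma}Z).
$$

Here $\mathcal K$ is the symmetric part of $\sum_jA_j^*\mathcal LA_j+\mathcal LT$. Since $A_j^*=-A_j+4\varepsilon^2s_j$,

$$
2\mathcal K=\sum_j\Big([[\mathcal L,A_j],A_j]+4\varepsilon^2s_j[\mathcal L,A_j]+4\varepsilon^2[s_j,\mathcal L]A_j\Big)+[\mathcal L,Y]+(Y+Y^*)\mathcal L .
$$

Commuting a multiplier with $s_j$ differentiates its symbol, and at most four derivatives fall on $\ell$. Also, $Y+Y^*$ is multiplication by $\varepsilon^2$ times a polynomial in $\varepsilon s$. Hence $\mathcal K$ is a finite sum of terms $\varepsilon^2a(\varepsilon s)\mathcal M$ with $\mathcal M$ as in (9). Together with (11), this gives

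$$
\int m|\nabla U|^2\le C\varepsilon^{2-d}+o(Z).
$$

For a bound in the other direction, use (4) and $\langle u^3\Delta_\delta u\rangle\le0$:

$$
\|\Delta_\delta u\|^2\le-2\langle mu\Delta_\delta u\rangle+O(\varepsilon^\infty)=2\int m|\nabla U|^2+O(\varepsilon^{2-d})+o(Z).
$$

The last step uses $\|u-U\|\lesssim\varepsilon Z^{1/2}$, Lemma 4 and (9). We conclude that $Z\lesssim\varepsilon^{2-d}$.

A kink has $\int|\Delta W|^2>0$ if $d=1$, and $\int|\Delta W|^2=\infty$ if $d=2$. So no limit in Lemma 2 is a kink, which proves the first claim.

Finally, pair $\mathcal R$ with $s\cdot\nabla U+(\frac d2-1)U$. By (8), the result is $O(\varepsilon^{1+\gamma}Z)$. The contribution of $\Delta$ vanishes, and that of $\mathcal L$ is $O(\delta^2Z)$ by (9). The remaining terms equal $\int(4m-2)U^2-(2-\frac d2)U^4$. Lemma 4 now gives (10). ∎

### 3.4 Absence of spurious local minimizers

Proposition 1 leaves open the possibility of sign changes near the edge of the condensate. We exclude them by comparing (10) for two solutions.

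**Theorem 1.** *Let $d\in\{1,2\}$ and $0<\vartheta<1$. There is $\beta_0$ with the following property. If $\beta\ge\beta_0$, $L\ge3\sqrt{\mu_\beta}$ and $0<h\le(1-\vartheta)h_\beta$, then the only KKT points of (2) that satisfy the second-order necessary condition are the global minimizers $\pm\phi^*$.*

*Proof.* Suppose that there is a sequence of counterexamples with $\beta\to\infty$.

*Step 1: the multiplier.* We have $\beta\phi^2\le\mu$ by the maximum principle. At least half of the mass lies in $|x|^2\le4\mu$. Hence $\beta\lesssim\mu(\sqrt\mu+h)^d$, and so $\mu\gtrsim\mu_\beta$.

Take two well separated bump functions of width comparable to $\sqrt{\mu_\beta}$, supported in $|x|\le\sqrt{\mu_\beta}$. The second variation is nonnegative on at least one of them. This gives $\mu\lesssim\mu_\beta+\beta\mu_\beta^{-d/2}\lesssim\mu_\beta$.

Thus $\varepsilon\to0$, $\delta\to0$ and $\|u\|^2\gtrsim\varepsilon^{-d}$, so Lemma 2 applies. Each local limit has mean square tending to $(m_0)_+$ on large cubes. Therefore

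$$
\beta\ge(1-o(1))\int_{|x|\le3\sqrt{\mu_\beta}}(\mu-|x|^2/2)_+\,dx .
$$

It follows that $\mu\le(1+o(1))\mu_\beta$, and (A) holds.

*Step 2: comparison with the positive solution.* Let $\eta$ be the positive minimizer of $\mathcal A$ over all functions on $G$, with the same $\mu$. It is stable, and $|u|\le\eta$ by Lemma 1. So Proposition 1 applies to both $u$ and $\eta$. Put $q=\eta^2-u^2\ge0$. Subtracting the two identities (10) gives

$$
\big\langle q\,[(2-\tfrac d2)(\eta^2+u^2)+2-4m]\big\rangle=o(\varepsilon^{2-d}).
$$

The bracket is at least $2r^2-o(1)$.

After changing the sign of $u$, we may assume that $u\ge\frac12$ on $r\le\frac12$. On that set, $\zeta=\eta-u$ is comparable to $q$ and satisfies
$$\Delta_\delta\zeta=2(\eta^2+\eta u+u^2-m)\zeta\ge\zeta .$$
Summing against a cutoff on the scale $1/\varepsilon$ gives $\langle q\,1_{r\le1/4}\rangle\lesssim\varepsilon^2\langle q\rangle$. Consequently,

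$$
\langle q\rangle=o(\varepsilon^{2-d}).\tag{12}
$$

*Step 3: a sign change contradicts (12).* Since $u$ is not a global minimizer, its minimum is negative. At the minimum point, (4) gives $m>0$. Walking from there toward the origin, we find a site $s_0$ with $m(s_0)>0$ and $u(s_0)<0$ that has a neighbor where $u\ge0$.

Put $a=(m(s_0)+\varepsilon^{2/3})^{1/2}$. Along a subsequence, $a^{-2}m(s_0+\cdot/a)$ converges to an affine function $m_\infty$. Either $m_\infty(0)>0$ or $|\nabla m_\infty|=2$, so $m_\infty\ge c>0$ on some half-space.

By Lemma 1(ii) and (F1), we may also assume that $a^{-1}u(s_0+\cdot/a)$ and $a^{-1}\eta(s_0+\cdot/a)$ converge locally uniformly. Their limits $W$ and $W_+$ solve $\Delta W=2W(W^2-m_\infty)$, with $|W|\le W_+$ and $W(0)=0$.

Lemma 1(iii) shows that $W_+\not\equiv0$. By the strong maximum principle, $W_+(0)>0$. Hence $\langle q\rangle\gtrsim a^{2-d}\ge\varepsilon^{(2-d)/3}$, which contradicts (12). ∎

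## 4 The one-dimensional problem above the threshold

### 4.1 The pinning barrier

For functions on $\delta\mathbb Z$, put

$$
J(y)=\langle|\nabla_\delta y|^2+(1-y^2)^2\rangle,\qquad p=\delta^{-3}e^{-\pi^2/\delta}.
$$

We show that a kink centered on a site lowers its energy by at least $cp$ when moved to the middle of a bond. For a function $\Theta$ on $\mathbb R$, let $\Theta_t$ be the restriction of $\Theta(\cdot+t)$ to $\delta\mathbb Z$.

**Lemma 6.** *For small $\delta$, there are an odd solution $w$ of $\Delta_\delta w=2w(w^2-1)$ on $\delta\mathbb Z$ and a smooth odd function $\Theta$ with the following properties.*

*(i) If $y(0)=0$ and $y=\pm1$ near $\pm\infty$, then $J(y)\ge J(w)+\|y^2-w^2\|^2$.*

*(ii) $|\Theta-\tanh|\lesssim\delta^{3/2}$, $\ |\Theta(s)-\tanh s|\le C_N(1+|s|)^{-N}$ for every $N$, and $\|\Theta_0-w\|^2\lesssim\delta^3p$.*

*(iii) For $t=\pm\delta/2$, one has $\langle\Theta_0^2-\Theta_t^2\rangle=0$, $\ |\langle\Theta_0^4-\Theta_t^4\rangle|\lesssim p$, and $J(\Theta_t)\le J(w)-cp$.*

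*Proof. Step 1: the kink.* For $y=\tanh(\lambda s)$ and $\tau=\tanh(\lambda\delta)$,

$$
-\Delta_\delta y=\frac{\tau^2}{\delta^2(1-\tau^2y^2)}\cdot2y(1-y^2).
$$

On $s>0$, this makes $y$ a subsolution when $\sinh(\lambda\delta)=\delta$ and a supersolution when $\tanh(\lambda\delta)=\delta$. Monotone iteration gives a solution $w$ between them, which we extend as an odd function. Then $v=w-\tanh$ satisfies $|v|\lesssim\delta^2e^{-|s|}$. Inequality (6), summed on each half-line, gives (i).

*Step 2: Fourier decay.* Write $\bar k=1+|k|$. We claim that

$$
|\hat v(k)|\lesssim(\delta\bar k)^{3/2}e^{-\pi|k|/2}\qquad(|k|\le\pi/\delta).\tag{13}
$$

The equation for $v$ is

$$
(-\Delta_\delta+4)v=6v\operatorname{sech}^2+(\Delta_\delta-\partial_s^2)\tanh-6v^2\tanh-2v^3 .
$$

The continuous transforms of $\tanh$ and $\operatorname{sech}^2$ are $-i\pi\,\mathrm{p.v.}\,1/\sinh(\pi k/2)$ and $\pi k/\sinh(\pi k/2)$. The latter is at most $2\pi\bar ke^{-\pi|k|/2}$. The lattice transforms are their $2\pi/\delta$-periodizations.

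Let $M$ and $K$ be large, and put $E(k)=(\delta\bar k)^{3/2}e^{-(\pi/2-M\delta)|k|}$. For $0\le t\le\delta^{7/4}$, let

$$
X(t)=\sup_{|k|\le\pi/\delta}\frac{|\hat v(k)|}{E(k)+t}.
$$

Suppose that $X=X(t)\le1$. For $|k|\ge K$, we bound the transforms of the terms on the right of the equation, divided by $\sigma+4$. The constants do not depend on $M$ or $K$, provided that $\delta$ is small in terms of them.

For the linear term and $k>0$, the convolution on $\mathbb R$ with $E$ is at most

$$
6\delta^{3/2}e^{-(\pi/2-M\delta)k}\Big(\int_0^k(1+k-l)(1+l)^{3/2}e^{-M\delta(k-l)}dl+C\bar k^{3/2}\Big).
$$

This is at most $k^2E(k)\big(\min\{\frac{24}{35},\,C(M\delta k)^{-2}\}+C/K\big)$. If $\delta k\le\frac12$, then $\sigma\ge0.97k^2$, and periodization has a negligible effect. If $\delta k\ge\frac12$, the minimum is $O(M^{-2})$, while periodization and the ratio $k^2/\sigma$ cost only a constant. In both cases the linear term contributes at most $\frac34X(E+t)$.

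The forcing term contributes $O(\delta^2\bar k^2e^{-\pi|k|/2})=O(M^{-1/2}E)$.

For the nonlinear terms, convolution gives
$$|\widehat{v^2}|\lesssim X^2(\bar kE+t),\qquad|\widehat{v^3}|\lesssim X^3(\bar k^2E+t).$$
In the principal value integral for $v^2\tanh$, split at $|l|=e^{-2\bar k}$, and use $|(\widehat{v^2})'|\lesssim\delta^4$ on the inner part. This bounds its transform by $CX^2(\bar k^2E+\bar kt)+C\delta^4e^{-2\bar k}$.

For $|k|\le K$, we simply have $|\hat v|\lesssim\delta^2=o(E)$. Altogether,

$$
X\le1\quad\Longrightarrow\quad X\le\tfrac34X+CX^2+CM^{-1/2}.
$$

Since $X(\delta^{7/4})\lesssim\delta^{1/4}$, continuity in $t$ gives $X(0)\le1$ for a large fixed $M$. This proves (13).

*Step 3: positivity.* Define the real distribution

$$
\Gamma(\xi)=\frac i{2\pi}e^{\pi\xi/(2\delta)}\hat w(\xi/\delta)\,1_{|\xi|<\pi}.
$$

The continuous transform of $\tanh$ contributes $(1-e^{-\pi\xi/\delta})^{-1}$ to $\Gamma$. By (13), we can write $\Gamma=g+P+o_{L^2}(1)$. Here $g$ is supported in $[0,\pi]$ and satisfies $|g-1|\lesssim(\xi+\delta)^{3/2}$ there, and

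$$
P=\mathrm{p.v.}\,\frac\delta{\pi\xi}\,1_{|\xi|<\delta}.
$$

Convolution with $P$ has norm $O(\delta)$ on $L^2$. Also, $g\ge\frac12$ on some fixed interval $(0,\xi_0)$.

Transform the equation for $w$, and use oddness in the last term below. On $(\xi_0,\pi)$ we obtain

$$
\big(2\sin^2\tfrac\xi2-\delta^2\big)\Gamma(\xi)=\Gamma^{*3}(\xi)+e^{-\pi^2/\delta}\Gamma^{*3}(\xi+2\pi)-e^{-\pi(\pi-\xi)/\delta}\Gamma^{*3}(2\pi-\xi).
$$

Hence

$$
2\sin^2(\xi/2)\,g=g*g*g+o(1)\quad\text{in }L^2(\xi_0,\pi).\tag{14}
$$

Since $g$ is bounded, its negative part satisfies $g_-(\xi)\le C\int_0^\xi g_-+o_{L^2}(1)$. By Gronwall's inequality, $\|g_-\|_{L^2}\to0$.

If $g\ge c-o_{L^2}(1)$ on $(0,\xi_1)$, where $\xi_1\ge\xi_0$, then (14) gives the same bound on $(0,\min(2\xi_1,\pi))$ with a smaller $c>0$. After finitely many steps, it holds on $(0,\pi)$. Therefore

$$
c\le g^{*4}(2\pi)\le C.\tag{15}
$$

*Step 4: translation.* Define $\hat\Theta$ by multiplying $\hat w$ by an even smooth cutoff, equal to $1$ for $|k|\le\pi/\delta-2$ and to $0$ for $|k|\ge\pi/\delta-1$. Part (ii) follows from (13) and the bounds $|\hat v^{(N)}|\le C_N\delta^2$.

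The cutoff changes $\Gamma$ by $o_{L^2}(1)$. In its fourth convolution power, the terms with at least three factors $P$ vanish near $2\pi$. All other terms have two factors in $L^2$. Thus

$$
\widehat{\Theta^4}(2\pi/\delta)=2\pi p\,\big(g^{*4}(2\pi)+o(1)\big).
$$

By Poisson's formula, $\langle|\nabla_\delta\Theta_t|^2\rangle$ and $\langle1-\Theta_t^2\rangle$ do not depend on $t$, whereas

$$
\langle\Theta_t^4-1\rangle=\int(\Theta^4-1)+2\,\widehat{\Theta^4}(2\pi/\delta)\cos(2\pi t/\delta).
$$

By (15), $J(\Theta_0)-J(\Theta_{\pm\delta/2})$ lies between $cp$ and $Cp$. Since $w$ is a critical point of $J$,
$$|J(\Theta_0)-J(w)|\lesssim\delta^{-2}\|\Theta_0-w\|^2\lesssim\delta p .$$
This proves (iii). ∎

### 4.2 Existence of spurious local minimizers

We now minimize (2) with a prescribed sign pattern and show that the sign constraints are inactive.

**Theorem 2.** *There is an absolute constant $\delta_*>0$ with the following property. Let $d=1$ and $0<\vartheta<1$. If $\beta$ is sufficiently large in terms of $\vartheta$, $L\ge3\sqrt{\mu_\beta}$, and*

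$$
(1+\vartheta)h_\beta\le h\le\delta_*/\sqrt{\mu_\beta},
$$

*then (2) has at least $\exp(\mu_\beta^{\vartheta/6})$ local minimizers that are not global.*

*Proof.* Choose $\delta_*$ so that Lemmas 1 and 6 hold for $\delta\le2\delta_*$. Let $\kappa=\vartheta/6$. In the variable $\sqrt{\mu_\beta}\,x$, mark $\lceil2\mu_\beta^\kappa\rceil$ bonds, at mutual distance at least $4\mu_\beta^\kappa$ and within $C\mu_\beta^{2\kappa}$ of the origin.

Select any nonempty subset of the marked bonds. It divides $G$ into blocks, to which we assign alternating signs. Let $\phi$ minimize (2) over the corresponding closed orthant. It suffices to prove that $\phi$ has no zero entry. In that case $\phi$ is a sign-changing local minimizer of (2), and different subsets give different minimizers.

*Step 1: the multiplier.* Let $\mu$ be the multiplier of the sphere constraint. For the moment, rescale as in (3) with $\mu_\beta$ in place of $\mu$. Up to a constant, $\mathcal A(u)$ is then

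$$
\langle|\nabla_\delta u|^2+(u^2-m_+)^2+2m_-u^2\rangle .
$$

This is $o(1/\varepsilon)$. Indeed, we may compare with a normalized smooth approximation of $\sqrt{m_+}$ that has a transition of unit width at each selected bond. Consequently,

$$
\frac\mu{\mu_\beta}-1=\frac{\langle\frac12|\nabla_\delta u|^2+u^2(u^2-m)\rangle}{\|u\|^2}\to0 .
$$

From now on, rescale with $\mu$. Equation (4) holds wherever $u\ne0$, and $|u|\le1$. The lower bound on $h$ gives

$$
p\ge\varepsilon^{2/(1+\vartheta)+o(1)},\qquad\text{so}\qquad\varepsilon^{2-5\kappa}=o(p).\tag{16}
$$

Let $R$ be a multiple of $\delta$ with $R\sim\mu_\beta^\kappa$. Within distance $3R$ of the marked bonds, $1-m\lesssim\varepsilon^{2-4\kappa}$.

*Step 2: restoring the constraint.* Let $y$ lie in the orthant, be uniformly bounded, and agree with $u$ outside an interval of length $O(R)$. Put $N_j=\langle y^j-u^j\rangle$, and define $t=O(\varepsilon|N_2|)$ by $(1+t)\|y\|^2=\|u\|^2$. Since $\mathcal A(u)=-\langle u^4\rangle$,

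$$
0\le\mathcal A(\sqrt{1+t}\,y)-\mathcal A(u)=(1+t)\big(\mathcal A(y)-\mathcal A(u)+tN_4\big)+t^2\langle u^4\rangle .
$$

Hence

$$
\mathcal A(y)-\mathcal A(u)\ge-C\varepsilon(N_2^2+N_4^2).\tag{17}
$$

*Step 3: inside the blocks.* Suppose that $u$ vanishes at a site that is not an endpoint of a selected bond. The KKT inequality forces both neighbors to vanish, and then the whole block vanishes. Inserting a plateau of height $1$ and length $R$ near a selected bond lowers $\mathcal A$ by $cR$. This contradicts (17), because $\varepsilon R\to0$.

So $u\ne0$ away from the selected bonds. By Lemma 1(iii), $|u|\ge0.9$ at distances between $11$ and $2R$ from a selected bond. There $\zeta=1-|u|$ satisfies $\Delta_\delta\zeta\ge\zeta-2(1-m)$. Comparison with hyperbolic cosines gives

$$
1-|u|\lesssim\varepsilon^{2-4\kappa}\quad\text{at distance }R+O(\delta)\text{ from a selected bond}.\tag{18}
$$

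*Step 4: the selected bonds.* Suppose that $u$ vanishes at an endpoint of a selected bond. Take that site as the origin of the lattice, and let $I=[-R,R]$. We may assume that $u$ passes from negative to positive values. Write $J_I$ for the part of $J$ on $I$, and put $H^2=\langle(u^2-w^2)^21_I\rangle$.

By (18), we can extend $u|_I$ to a function equal to $\pm1$ near $\pm\infty$, at cost $O(\varepsilon^{2-5\kappa})$ in $J$. Lemma 6(i) gives

$$
J_I(u)\ge J(w)+H^2-C\varepsilon^{2-5\kappa}.
$$

On $I$, replace $u$ by the translate $\Theta_{\pm\delta/2}$ centered on the selected bond. Add an affine correction of size $O(\varepsilon^{2-4\kappa})$ to match the endpoint values, and call the result $y$. By Lemma 6(ii) and $\delta\gtrsim1/\log(1/\varepsilon)$, the function $y$ lies in the orthant. Lemma 6(iii) gives

$$
\mathcal A(y)-\mathcal A(u)\le-cp-H^2+C\varepsilon^{2-5\kappa}.
$$

Compare $u$, $w$, $\Theta_0$ and $\Theta_{\pm\delta/2}$ in turn. Lemma 6(ii), (iii) and the Cauchy–Schwarz inequality give $N_2^2+N_4^2\lesssim R(H^2+p)$. Thus (17) implies

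$$
cp+H^2\le C\varepsilon R(H^2+p)+C\varepsilon^{2-5\kappa}.
$$

This contradicts (16), so $u$ has no zero entry. ∎

## 5 Application to the block improvement method

The block improvement step in [7, Algorithm 2] is the shifted power iteration

$$
z^{(k+1)}=\frac{8\alpha z^{(k)}-\nabla f(z^{(k)})}{\|8\alpha z^{(k)}-\nabla f(z^{(k)})\|}.\tag{19}
$$

The two theorems describe its behavior from a random start.

**Corollary 1.** *Fix an instance of (2), and let $\alpha$ be sufficiently large in terms of that instance.*

*(i) Under the hypotheses of Theorem 1, iteration (19) converges to a global minimizer from almost every point of the sphere.*

*(ii) Under the hypotheses of Theorem 2, it stays away from the global minimizers for a nonempty open set of starting points.*

*Proof.* Iteration (19) is the projected gradient method with step $1/(8\alpha)$. For a polynomial on a compact semialgebraic set and a sufficiently small step, this method decreases the objective and converges to a critical point [1].

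(i) For large $\alpha$, the iteration map is a local diffeomorphism of the sphere. At a KKT point $z$, its derivative is
$$I-\big(8\alpha-z^\top\nabla f(z)\big)^{-1}\operatorname{Hess}f(z),$$
where $\operatorname{Hess}$ is the Riemannian Hessian. By Theorem 1, this derivative has an eigenvalue greater than $1$ unless $z$ is a global minimizer. For a $C^1$ local diffeomorphism, the points whose orbits converge to such fixed points form a null set [14].

(ii) In each orthant from the proof of Theorem 2, the minimum of $f$ is strictly smaller than its minimum on the boundary. The steps have length $O(1/\alpha)$ and decrease $f$. So an orbit starting near a minimizer in that orthant never leaves the orthant. ∎

## 6 Conclusions

For large $\beta$ and $L\ge3\sqrt{\mu_\beta}$, meshes with $h\le(1-\vartheta)h_\beta$ leave problem (2) free of spurious local minimizers in one and two dimensions. In one dimension, neither the logarithm nor the constant $\pi^2/2$ in $h_\beta$ can be improved.

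We have not proved sharpness in two dimensions, and we do not treat anisotropic traps or complex grid functions. The proofs use compactness, so they give no numerical value for $\beta_0$.
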